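# Training Produces the Alignment: An End-to-End Theory of Bias and Variance in Deep Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In ensembles of deep classifiers, the variance at a test point has been observed to be proportional to the squared bias when the point is classified correctly, and to be at most a multiple of it everywhere. Existing explanations assume a property of the trained ensemble, such as calibration or a particular law for its logits. We derive both observations from training itself. Our results hold for smooth fully connected networks of finite width $m$, with any depth and any number of classes, trained on the cross-entropy loss in the neural tangent parametrization. They remain valid up to time $\exp(\sqrt m/\mathrm{polylog}\,m)$, and the constant in the upper bound does not depend on the data. When every training example is a support vector, we find the limiting law of the logits and the exact constant of proportionality. We also show that the exponent $1/2$ in the time horizon is optimal.

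## 1 Introduction

Bias and variance are traditionally viewed as competing sources of error (Geman et al., 1992). Measurements on deep networks have complicated this view, since both can fall as the width grows (Neal et al., 2018; Z. Yang et al., 2020). Chen et al. (2023) measured the two quantities separately at each test point and found a further regularity. On correctly classified points, variance and squared bias stay proportional over many orders of magnitude. On the remaining points, the variance lies below the same line.

Chen et al. give two conditional explanations. Under calibration, the expected gap between squared bias and variance equals the uncertainty of the models. At a confident point, however, the uncertainty is of first order in the probability of the wrong classes, while the observed squared bias is of second order. Under a model motivated by neural collapse, with Gumbel noise and two classes, they bound the ratio of the two quantities, but one side of the bound degenerates as the confidence grows. Among their open problems are an end-to-end analysis and a theory for more than two classes.

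This paper provides both. The inputs are an architecture, a random initialization, a dataset and a training algorithm. Nothing is assumed about the trained models. Our results are summarized in Table 1 and by the following two statements.

**Upper Bounded Variance.** At every labeled point,
$$\mathrm{Vari}\le \big(e^{2\Theta_*}-1+o(1)\big)\,\mathrm{Bias}^2 ,$$
where $\Theta_*$ is the diagonal value of the neural tangent kernel. This constant depends only on the activation and the depth.

**Bias-Variance Alignment.** At a correctly classified point whose features are not spanned by those of the training inputs,
$$\log \mathrm{Vari}=\log \mathrm{Bias}^2+O(1).$$
The error term is bounded uniformly in the width and the training time, over a range in which $\mathrm{Bias}^2$ can fall to $\exp(-m^{1/2-o(1)})$.

| Training time $t$ | Assumptions | Finding | Ref. |
|---|---|---|---|
| $\log t\le\sqrt m/\mathrm{polylog}$ | Positive kernel margin | $\mathrm{Vari}\lesssim\mathrm{Bias}^2$ at every point | Sec. 3 |
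| Same | Nonsingular kernel matrix | $\mathrm{Vari}\asymp\mathrm{Bias}^2$ at correctly classified points | Sec. 4 |
| Same, $t\to\infty$ | In addition, all examples are support vectors | Gaussian logits and the exact ratio | Sec. 5 |
| $\log t\gg\sqrt m$ | Homogeneous activation | $\mathrm{Vari}/\mathrm{Bias}^2$ can diverge | Sec. 6 |

*Table 1: Summary of the results.*

Our main contributions are: (1) We prove the variance bound for any depth and any number of classes. For polynomial training times, a width polylogarithmic in the sample size suffices. (2) We prove the matching lower bound, and extend both bounds to constant-step SGD and to bootstrap resampling. (3) We derive the logit noise, which earlier had to be postulated, and compute the alignment constant from it. (4) We show that the time horizon is optimal up to logarithmic factors in the exponent.

## 2 Background and Related Work

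### 2.1 Background on bias, variance and training

Let $h_\theta(\cdot\mid x)$ be a random probability vector on $K\ge2$ classes, and let $h=\mathbb E\,h_\theta$.

**Definition 2.1 (Bias and variance).** At a labeled point $(x,y)$, put
$$\mathrm{Bias}^2(k)=\big(h(k\mid x)-\mathbf 1\{y=k\}\big)^2,\qquad \mathrm{Vari}(k)=\mathrm{Var}\,h_\theta(k\mid x).$$
The totals $\mathrm{Bias}^2$ and $\mathrm{Vari}$ are the sums over $k$. The point is *correctly classified* if $y$ maximizes $h(\cdot\mid x)$.

These are the definitions of Chen et al. We take expectations over all random seeds and discard no exceptional event. This matters, because any $N$ models satisfy $\mathrm{Vari}\le (N-1)\mathrm{Bias}^2$ under their empirical distribution, simply because each coordinate of $h_\theta-e_y$ has a fixed sign. Only a bound that is independent of $N$ says something about training.

**Network.** Inputs are unit vectors in $\mathbb R^d$. The network has $L\ge1$ hidden layers of width $m\ge3$:
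$$a^0=x,\qquad z^l=W^la^{l-1},\qquad a^l=\phi(z^l)/\sqrt m\quad(1\le l\le L),\qquad f_\theta(x)=W^{L+1}a^L\in\mathbb R^K .$$
Its prediction is $h_\theta=\mathrm{softmax}(f_\theta)$. The parameter $\theta=(W^1,\dots,W^{L+1})$ carries the Euclidean norm. Except in Section 6, we assume that $\phi$ and $\phi'$ are Lipschitz. Examples are GELU, SiLU, softplus, tanh and the identity.

**Training.** The data are $(x_i,y_i)_{i\le n}$, with weights $\omega_i>0$ that sum to one. We write $X=(x_i)_{i\le n}$. All layers follow the gradient flow
$$\dot\theta_s=-\nabla\mathcal L(\theta_s),\qquad \mathcal L(\theta)=-\sum_i\omega_i\log h_\theta(y_i\mid x_i),\qquad \theta_0\sim\mathcal N(0,I).$$
The ensemble at time $t$ is the law of $h_{\theta_t}$.

**Kernels.** Let $\Sigma^1=\Theta^1=\langle x,x'\rangle$. For a centered Gaussian process $\mathsf g$ with covariance $\Sigma^l$, put
$$\Sigma^{l+1}(x,x')=\mathbb E\,\phi(\mathsf g_x)\phi(\mathsf g_{x'}),\qquad \Theta^{l+1}=\Sigma^{l+1}+\Theta^l\,\mathbb E\,\phi'(\mathsf g_x)\phi'(\mathsf g_{x'}).$$
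Write $\Sigma=\Sigma^{L+1}$ and $\Theta=\Theta^{L+1}$. The value $\Theta_*=\Theta(x,x)$ is the same for all unit $x$. The *margin* of the data is their hard margin in the feature space of $\Sigma$. Its square is
$$\min_\pi\sum_{(i,k),(j,l)}\pi_{ik}\pi_{jl}\,\langle e_{y_i}-e_k,e_{y_j}-e_l\rangle\,\Sigma(x_i,x_j),$$
where $\pi$ ranges over probability vectors on the pairs $(i,k)$ with $k\ne y_i$. The margin is positive for every labeling if $\Sigma(X,X)$ is nonsingular.

Our positive results require the following quantity to be small:
$$\eta=\frac{\log(mn+t)\,\log^{L/2}(mn)}{\sqrt m}.$$

### 2.2 Related work

**Bias and variance of ensembles.** The closest work is Chen et al. (2023). Their calibration argument extends the generalization-disagreement equality of Jiang et al. (2022). For the square loss, infinitely wide trained networks form a Gaussian process (Jacot et al., 2018; Lee et al., 2019), and Kobayashi et al. (2022) use this framework to analyze ensemble variance. To our knowledge, no earlier work derives the alignment from a training algorithm.

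**Wide networks under cross-entropy.** Lee et al. (2019) also consider linearized dynamics for this loss. Plenk et al. (2026) develop tangent kernel theory for classification and describe the resulting distribution over predictors. Yu et al. (2025) show that the empirical tangent kernel does not stay near its limit for all time.

Comparison with a linearized model does not by itself give our results. Approximation with high probability does not control a ratio of two expectations that both tend to zero. Moreover, the Taylor bound on the logit error is of order at least $(\log t)^2/\sqrt m$, which diverges in most of our range. We compare pairs of trained networks instead.

**Stability and implicit bias.** We use several known ideas. Non-expansiveness of convex gradient steps is the basis of the stability analysis of Hardt et al. (2016). Ji and Telgarsky (2020) confine the iterates using a comparison point in the margin direction. Liu et al. (2020) bound the Hessian of a network through the largest coordinates of its backpropagated vectors. Taheri and Thrampoulidis (2024) exploit the fact that the negative curvature of the loss is proportional to the loss. Taheri et al. (2024) extend that analysis to deep networks, within distance of order $m^{1/(6L+4)}$ of initialization. Our stability estimate reaches distance $m^{1/2-o(1)}$ at every depth.

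Logarithmic growth of margins was established by Soudry et al. (2018), and for SGD by Nacson et al. (2019). Section 6 adapts the margin monotonicity argument of Lyu and Li (2020). Moroshko et al. (2020) showed, for diagonal linear networks, that the kernel regime can end only at extremely small loss.

## 3 Gradient Training Implies Upper Bounded Variance

**Theorem 3.1.** *For every $\phi,L,K$ and $\gamma,\varepsilon>0$ there is $\eta_0>0$ with the following property. If the data have margin at least $\gamma$ and $\eta\le\eta_0$, then for every unit vector $x$ and every class $k$,*
$$\mathrm{Vari}(k)\le\big(e^{2\Theta_*}-1+\varepsilon\big)\min\{h(k\mid x),\,1-h(k\mid x)\}^2 .$$
*In particular, $\mathrm{Vari}\le(e^{2\Theta_*}-1+\varepsilon)\,\mathrm{Bias}^2$ for every label $y$.*

The threshold $\eta_0$ does not depend on $n$, $d$ or $x$. If $t$ is polynomial in $n$, a width of order $\log^{L+2}n$ suffices.

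Summing over classes also gives
$$\mathrm{Vari}\le 2\big(e^{2\Theta_*}-1+\varepsilon\big)\big(1-\max_kh(k\mid x)\big)^2.$$
So a confidently misclassified point has small variance and large bias, and lies far below the line of alignment.

The proof rests on a stability estimate with an asymmetric hypothesis. Two runs that start close together stay close, provided that *one* of them never develops a large coordinate in its backpropagated vectors. By Gaussian isoperimetry, almost every initialization is close to any given set of constant probability. This lets us propagate the coordinate bound in time, and then lets us control the atypical runs as well. The outcome is that $\log h_{\theta_t}(k\mid x)$, which can be of order $\log t$, has fluctuations of order one.

## 4 Over-parameterization Implies Bias-Variance Alignment

### 4.1 The matching lower bound

We now fix the data and a test input $x$.

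**Assumption 4.1.** The Gram matrix of $\Sigma$ on $x_1,\dots,x_n,x$ is nonsingular.

Under this assumption,
$$\sigma^2=\Sigma(x,x)-\Sigma(x,X)\Sigma(X,X)^{-1}\Sigma(X,x)>0 .$$
The assumption holds if $\phi$ is not a polynomial and no two of the inputs are parallel. Indeed, the Hermite expansion writes each layer's Gram matrix as a nonnegative combination of entrywise powers of the previous correlation matrix. Infinitely many powers occur, and the high powers are positive definite. For the identity activation, the assumption means linear independence.

**Theorem 4.2.** *Under Assumption 4.1, for every $\varepsilon>0$ there is $\eta_0>0$ such that $\eta\le\eta_0$ implies*
$$\mathrm{Vari}(k)\ge\tfrac14(1-e^{-\sigma})^2\,h(k\mid x)^2\big(1-h(k\mid x)\big)^2\quad\text{for all }k,$$
*and, for every label $y$,*
$$\tfrac14(1-e^{-\sigma})^2\,h(y\mid x)^2\ \le\ \frac{\mathrm{Vari}}{\mathrm{Bias}^2}\ \le\ e^{2\Theta_*}-1+\varepsilon. \tag{1}$$

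A correctly classified point has $h(y\mid x)\ge1/K$, so (1) is the bias-variance alignment.

The lower bound uses over-parameterization. Some direction in parameter space changes the prediction at $x$ and leaves all training predictions unchanged. Training preserves the initial noise in that direction.

### 4.2 Other sources of randomness

Consider SGD with constant step size $\zeta$, with independent minibatches of any size drawn from $\omega$. Let $t$ be a multiple of $\zeta$, and let $\tilde h$ be the model obtained after $t/\zeta$ steps from the same $\theta_0$.

**Proposition 4.3.** *Under Assumption 4.1, for every $\varepsilon>0$ there are $\eta_0,\zeta_0>0$ such that $\eta\le\eta_0$ and $\zeta\le\zeta_0$ imply*
$$\big\|\tilde h(k\mid x)-h_{\theta_t}(k\mid x)\big\|_{L^2}\le\varepsilon\min\{h(k\mid x),\,1-h(k\mid x)\}\quad\text{for all }k .$$

Hence (1) holds for SGD, up to an arbitrarily small change in the constants. The step size need not decrease with $m$ or $t$.

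**Corollary 4.4.** *Suppose that each run of gradient flow or SGD also draws its own bootstrap sample. Then, for sufficiently small $\eta$ and $\zeta$,*
$$C^{-1}h(y\mid x)^2\le \mathrm{Vari}/\mathrm{Bias}^2\le C,$$
*where $C$ may depend on the data and on $x$, but not on $m$ or $t$.*

This covers the three sources of randomness in the experiments of Chen et al.: initialization, batching and resampling.

## 5 Collapse of the Training Logits Determines the Constant

Let $Y\in\mathbb R^{n\times K}$ be the matrix of one-hot labels, and let $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$.

**Assumption 5.1.** The entry $(i,k)$ of $\Theta(X,X)^{-1}Y\Pi$ is negative whenever $k\ne y_i$.

This is the condition of Wang et al. (2021) under which all constraints of the multiclass SVM are active. It holds for orthonormal inputs with balanced classes, because the matrix is then a positive multiple of $Y\Pi$. By continuity it also holds for nearly orthonormal inputs with balanced classes.

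We show that under this condition the centered training logits equal $(\log t)\,\Pi e_{y_i}$ up to a bounded term. This is the simplex pattern associated with neural collapse.

Put $\chi=\Theta(X,X)^{-1}\Theta(X,x)$ and
$$F=\sum_i\chi_ie_{y_i},\qquad v=\Sigma(x,x)-2\chi^\top\Sigma(X,x)+\chi^\top\Sigma(X,X)\chi\ \ge\ \sigma^2 .$$

**Theorem 5.2.** *Suppose Assumptions 4.1 and 5.1 hold, and let $t\to\infty$ and $\eta\to0$. There are deterministic vectors $\mu=(\Pi F+o(1))\log t$ such that*
$$\Pi f_{\theta_t}(x)-\mu\ \Rightarrow\ \Pi Z,\qquad Z\sim\mathcal N(0,vI_K).$$
*If $\Gamma=F_y-\max_{k\ne y}F_k>0$, then $\mathrm{Bias}^2=t^{-2\Gamma+o(1)}$ and*
$$\frac{\mathrm{Vari}}{\mathrm{Bias}^2}=\frac{2\rho\,(e^{2v}-1)+(1-\rho)(e^{v}-1)}{1+\rho}+o(1),\qquad \rho=\frac{\sum_{k\ne y}h(k\mid x)^2}{\big(\sum_{k\ne y}h(k\mid x)\big)^2}. \tag{2}$$
*If the second largest coordinate of $F$ is unique, the ratio converges to $e^{2v}-1$.*

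The logit noise is therefore Gaussian rather than Gumbel. Its variance $v$ is the one found by Lee et al. (2019) for the square loss, although here the logits diverge.

The theorem also accounts for the regression reported by Chen et al. Take finitely many test points that satisfy its hypotheses, with values $\Gamma>0$ that are not all equal. Their values of $\log\mathrm{Bias}^2$ spread over a range of order $\log t$, while the logarithm of (2) stays bounded. So the slope and the $R^2$ of the regression of $\log\mathrm{Vari}$ on $\log\mathrm{Bias}^2$ both tend to one.

## 6 Longer Training Breaks the Alignment

Here $\phi$ is ReLU, a leaky ReLU or the identity. The margin of a network $f$ at $(x,y)$ is $f_y(x)-\max_{k\ne y}f_k(x)$.

**Theorem 6.1.** *Fix data with positive margin whose inputs do not span $\mathbb R^d$. Let $m\to\infty$ and $(\log t)/\sqrt m\to\infty$.*

*(a) Fix $(x,y)$ with $x$ outside the span of the training inputs. Suppose that, with probability tending to one, the margin of $f_{\theta_t}$ at $(x,y)$ is at least a fixed positive fraction of its smallest training margin. Then $\mathrm{Bias}^2\to0$ and $\mathrm{Vari}/\mathrm{Bias}^2\to\infty$.*

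*(b) For $L=1$, the margin hypothesis of (a) holds whenever the projection of $x$ on that span is a positive multiple of some $x_i$, and $y=y_i$.*

*(c) For the identity activation and every $L$, the supremum of $\mathrm{Vari}/\mathrm{Bias}^2$ over correctly classified points tends to infinity.*

The identity activation is also covered by Theorem 3.1. Hence, at every depth, the range $\log t\le m^{1/2-o(1)}$ in that theorem cannot be extended to $\log t\gg\sqrt m$.

## 7 Conclusion

For wide smooth classifiers, bias-variance alignment follows from gradient training. Training moves the logits by a large and nearly deterministic amount, and leaves a random part of order one. The softmax turns this additive noise into multiplicative noise on the probabilities of the wrong classes. Their standard deviations are therefore proportional to their means, which are the biases. The mechanism persists until $\log t$ is nearly $\sqrt m$, and in general no longer.

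# Appendix

## A Limitations

- The positive results concern smooth fully connected networks without bias terms, in the neural tangent parametrization. In our time range the normalized features move by $o(1)$. ReLU networks and substantial feature learning are not covered.
- Sections 4 and 5 fix the dataset. The constant that we obtain for the bootstrap grows like $n^n$.
- A factor $\log^{L/2}m$ separates the ranges of $\log t$ in Theorems 3.1 and 6.1.
- We do not analyze the narrow networks for which Chen et al. observe no alignment.

## B Stability of Training and Proof of Theorem 3.1

### B.1 Conventions

It suffices to argue along an arbitrary sequence of instances with $\eta\to0$, in which $\phi,L,K$ and the lower bound $\gamma$ on the margin are fixed. Then $m\to\infty$ and $\log n=o(m)$. All claims refer to sufficiently late terms of the sequence. In this appendix the data and $x$ may vary, and $C$ depends only on $\phi,L,K,\gamma$. Put
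$$\lambda=\log(mn),\qquad T=\log(mn+t),\qquad R=\frac{40T}{\gamma},\qquad \beta=A\sqrt\lambda,\qquad \kappa=\frac{\beta^L}{\sqrt m}.$$
The constant $A\ge1$ is chosen large enough for Lemmas B.2 and B.5, and no $C$ depends on it. Note that $\kappa R\to0$.

We use three known facts.

**(F1)** If $\mathbb P(\mathcal A)\ge1/4$, then $\mathbb P(\mathrm{dist}(\theta_0,\mathcal A)>1+r)\le e^{-r^2/2}$ for $r\ge0$. This follows from Gaussian isoperimetry (Ledoux, 2001).

**(F2)** If $\psi$ is a $\Lambda$-Lipschitz function of $\theta_0$ and $r\ge1$, then $\|e^\psi\|_{L^r}\le e^{(r-1)\Lambda^2/2}\,\mathbb Ee^\psi$. This is Herbst's argument (Aida et al., 1994).

**(F3)** Let $J_\xi=\partial f_\theta(\xi)/\partial\theta$. For fixed inputs, $J_\xi(\theta_0)J_{\xi'}(\theta_0)^\top\to\Theta(\xi,\xi')I_K$ in probability.

The diagonal entries in (F3) are given by G. Yang (2020). Conditionally on the hidden weights and the $j$-th output row, an off-diagonal entry $(k,j)$ is a centered Gaussian. Its variance is $O(1/m)$ with high probability, by the bound on $a^L$ in Lemma B.1. For $\xi=\xi'$ the law of the matrix depends on neither $\xi$ nor $d$.

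For $k\ne y_i$ define
$$u_{ik}=f_{y_i}(x_i)-f_k(x_i),\qquad p_{ik}=\omega_ih_\theta(k\mid x_i),\qquad G=\sum_{i,k}p_{ik},\qquad M=\partial u/\partial\theta .$$
Then $\mathcal L=\Psi(u)$, where $\Psi(u)=\sum_i\omega_i\log(1+\sum_ke^{-u_{ik}})$ is convex and $\nabla\Psi=-p$. The flow is $\dot\theta=M^\top p$. It exists for all time and depends continuously on $\theta_0$, since $\mathcal L\ge0$ has a locally Lipschitz gradient.

### B.2 Smoothness around one point

Below, $\xi$ ranges over $x_1,\dots,x_n,x$. Let $\Omega$ be the convex set on which $\|W^1\xi\|\le4\sqrt m$ for all $\xi$ and $\|W^l\|_{\rm op}\le4\sqrt m$ for all $l\ge2$.

For an input $\xi$ and a class $k$, let $b^l=\partial f_k/\partial a^l$ and $\delta^l=\partial f_k/\partial z^l$. Thus
$$\delta^{L+1}=e_k,\qquad b^{l}=(W^{l+1})^\top\delta^{l+1},\qquad \delta^l=\phi'(z^l)\odot b^l/\sqrt m,\qquad \nabla_{W^l}f_k=\delta^l(a^{l-1})^\top .$$
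Call $\theta$ *flat* if $\theta\in\Omega$ and $\|b^l\|_\infty\le\beta^{L+1-l}$ for all $1\le l\le L$, all $k$ and all $\xi$.

**Lemma B.1.** *On $\Omega$ we have $\|a^l\|,\|J_\xi\|\le C$ and $\|b^l\|\le C\sqrt m$, and $a^l$ is $C/\sqrt m$-Lipschitz. If $\theta$ is flat, $\theta'\in\Omega$ and $D=\|\theta'-\theta\|$, then*
$$\|b^l(\theta')-b^l(\theta)\|\le C\beta^{L-l}D,\qquad \|J_\xi(\theta')-J_\xi(\theta)\|\le C\kappa D .$$

*Proof.* The norm bounds, together with $\|\delta^l\|\le C$, follow by induction over the layers. Write $\Delta$ for differences between $\theta'$ and $\theta$. From $\Delta z^l=\Delta W^l\,a^{l-1}(\theta')+W^l\Delta a^{l-1}$ we get $\|\Delta z^l\|\le CD$ and $\|\Delta a^l\|\le CD/\sqrt m$. Next,
$$\sqrt m\,\Delta\delta^l=\phi'(z^l(\theta'))\odot\Delta b^l+\Delta\phi'(z^l)\odot b^l(\theta).$$
Hence
$$\sqrt m\,\|\Delta\delta^l\|\le C\big(\|\Delta b^l\|+\|b^l(\theta)\|_\infty D\big),\qquad \|\Delta b^{l-1}\|\le CD+4\sqrt m\,\|\Delta\delta^l\| .$$
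Start from $\|\Delta b^L\|\le D$ and induct downward. This gives the bound on $\Delta b^l$ and $\|\Delta\delta^l\|\le C\kappa D$. The bound on $\Delta J_\xi$ follows. ∎

Integrating along the segment from $\theta$ to $\theta'$ gives
$$\big\|u(\theta')-u(\theta)-M(\theta'')(\theta'-\theta)\big\|_\infty\le C\kappa D^2\qquad\text{for }\theta''\in\{\theta,\theta'\}. \tag{3}$$

Let $\mathcal E$ be the set of initializations such that:

1. the inequalities defining $\Omega$ hold with $3$ in place of $4$;
2. $|f_k(\xi)|\le\lambda$ for all $k,\xi$;
3. $\|b^l\|_\infty\le\beta$ for all $l,k,\xi$;
4. some unit vector $V$ supported on the last layer satisfies $MV\ge\gamma/2$ in every coordinate.

**Lemma B.2.** *If $A$ is large enough, $\mathbb P(\mathcal E)\to1$.*

*Proof.* Item 1 follows from the standard tail bounds for Gaussian vectors and matrices. Given hidden weights that satisfy it, each $f_k(\xi)$ and each coordinate of $b^l$ is a centered Gaussian of variance at most $C$. A union bound gives items 2 and 3.

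Given the previous layer, $\langle a^l(\xi),a^l(\xi')\rangle$ is an average of $m$ independent subexponential variables. Its mean is a function of the previous $2\times2$ Gram matrix, and this function is uniformly continuous on bounded sets. By Bernstein's inequality and induction,
$$|\langle a^L(\xi),a^L(\xi')\rangle-\Sigma(\xi,\xi')|\le\epsilon$$
with probability $1-e^{-\Omega_\epsilon(m)}$, for each fixed $\epsilon>0$. Take $\epsilon=\gamma^2/4$ and a union bound over pairs. Then every convex combination of the matrices $(e_{y_i}-e_k)a^L(x_i)^\top$ has squared norm at least $\gamma^2-2\epsilon=\gamma^2/2$. The combination of least norm, normalized, is a valid $V$. ∎

For $\theta_0\in\mathcal E$, let $\mathcal B$ be the ball of radius $4R$ around $\theta_0$. It lies in $\Omega$, and $\theta_0$ is flat. So throughout $\mathcal B$,
$$\|J_\xi-J_\xi(\theta_0)\|=o(1),\qquad MV\ge\gamma/4,\qquad \gamma G/4\le\|\nabla\mathcal L\|\le CG. \tag{4}$$

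### B.3 Confinement and stability

**Lemma B.3.** *Let $\theta_0\in\mathcal E$, $r\in[R/5,R]$ and $\|\theta_0'-\theta_0\|\le r$. Then $\|\theta'_s-\theta_0\|<4r$ for all $s\le t$, and $\int_0^tG(\theta'_s)\,ds\le20r/\gamma$.*

*Proof.* Let $U=\theta_0+rV$. For $\|\theta-\theta_0\|\le4r$ put $\tilde u=u(\theta)+M(\theta)(U-\theta)$. By (3) and Lemma B.1, coordinatewise,
$$\tilde u\ge u(\theta_0)+\gamma r/2-C\kappa r^2\ge-2T+4T-o(T)\ge T .$$
While $\theta'_s$ stays in this ball, convexity of $\Psi$ gives
$$\tfrac12\tfrac{d}{ds}\|\theta'_s-U\|^2=-\langle p,\tilde u-u\rangle\le\Psi(\tilde u)-\Psi(u)\le Ke^{-T}-\mathcal L(\theta'_s). \tag{5}$$
Since $t\le e^T$, we get $\|\theta'_s-U\|^2\le4r^2+2K<9r^2$. So the path never reaches the boundary of the ball. Finally, by (4),
$$\frac\gamma4\int_0^tG(\theta_s')\,ds\le\langle V,\theta'_t-\theta'_0\rangle\le5r. \qquad∎$$

For $s\le t$, let $\mathcal G_s$ be the closed set of $\theta_0\in\mathcal E$ whose trajectory is flat on $[0,s]$. For a second initialization $\theta_0'$, write $\Delta_s=\theta'_s-\theta_s$, and use primes for quantities along the second trajectory.

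**Lemma B.4.** *If $\theta_0\in\mathcal G_s$ and $\|\Delta_0\|\le R$, then $\|\Delta_{s'}\|\le e^{C\kappa R}\|\Delta_0\|$ for all $s'\le s$.*

*Proof.* By (3),
$$\tfrac12\tfrac d{ds}\|\Delta\|^2=\langle p',M'\Delta\rangle-\langle p,M\Delta\rangle\le\langle p'-p,u'-u\rangle+C\kappa(G+G')\|\Delta\|^2 .$$
The first term on the right is nonpositive because $\Psi$ is convex. Apply Grönwall's inequality and Lemma B.3. ∎

The second trajectory is not required to be flat. The next lemma depends on this.

**Lemma B.5.** *If $A$ is large enough, $\mathbb P(\mathcal G_t)\to1$.*

*Proof.* Suppose that $\mathbb P(\mathcal G_s)\ge1/2$ for some $s\le t$. Fix $l,k,\xi$, and let
$$\Phi_j(\theta_0)=\sup_{s'\le s}|b^l_j(\theta_{s'})|,\qquad j\le m .$$
On $\mathcal G_s$ the path has length at most $CR$, by (4) and Lemma B.3. Minkowski's inequality and Lemma B.1 then give
$$\Big(\sum_j\Phi_j^2\Big)^{1/2}\le\|b^l(\theta_0)\|+\int_0^s\|\dot b^l\|\le C\sqrt m+C\beta^{L-l}R\le 2C\sqrt m .$$
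Permuting the neurons of layer $l$ preserves the Gaussian law and $\mathcal G_s$, and commutes with the flow. Hence $\mathbb E[\Phi_j^2;\mathcal G_s]\le C$ for every $j$. By Markov's inequality, $\mathcal A_j=\mathcal G_s\cap\{\Phi_j\le C\}$ has probability at least $1/4$ for a suitable $C$.

By (F1), an initialization $\theta_0'$ lies within $1+2\sqrt\lambda\le R$ of $\mathcal A_j$, except with probability $(mn)^{-2}$. For such an initialization, Lemmas B.1 and B.4 give
$$\Phi_j(\theta'_0)\le C+C\beta^{L-l}\sqrt\lambda\le\tfrac12\beta^{L+1-l},$$
provided that $A$ is large enough.

Take a union bound over the $mLK(n+1)$ choices of $j,l,k,\xi$. We obtain a set $\mathcal H\subset\mathcal E$ on which the coordinate bounds hold on $[0,s]$ with an extra factor $1/2$. Its probability is at least $1-\epsilon$, where $\epsilon=o(1)$ does not depend on $s$. Trajectories from $\mathcal E$ stay in $\Omega$ up to time $t$. Therefore $\mathcal H\subset\mathcal G_s$, and if $s<t$, continuity gives $\mathcal H\subset\bigcup_{s'>s}\mathcal G_{s'}$.

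Now $\mathcal G_0=\mathcal E$, and $\mathcal G_s=\bigcap_{s'<s}\mathcal G_{s'}$ for $s>0$. So there is a largest $s\le t$ with $\mathbb P(\mathcal G_s)\ge1/2$. By the previous paragraph it must equal $t$, and $\mathbb P(\mathcal G_t)\ge1-\epsilon$. ∎

### B.4 Proof of Theorem 3.1

By Lemma B.5 and (F3), there is a closed set $\mathcal G\subset\mathcal G_t$ of probability $1-o(1)$ on which $\|J_x(\theta_0)\|_{\rm op}^2\le\Theta_*+o(1)$. For a nonempty set $S$ of classes, let
$$q(\theta_0)=\sum_{k\in S}h_{\theta_t}(k\mid x),\qquad \bar q=\mathbb Eq .$$

**Lemma B.6.** *There is a $\Lambda$-Lipschitz function $\psi$, with $\Lambda=\sqrt{2\Theta_*}+o(1)$, such that $q\le e^\psi$ everywhere and $q=e^\psi$ on $\mathcal G$. Moreover, for each fixed $r\ge1$,*
$$\|e^\psi\|_{L^r}\le(1+o(1))\,e^{(r-1)\Theta_*}\,\bar q,\qquad \mathbb E[e^\psi;\mathcal G^c]=o(\bar q).$$

*Proof.* We claim that for a suitable $\Lambda=\sqrt{2\Theta_*}+o(1)$,
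$$\log q(\theta'_0)\le\log q(\theta_0)+\Lambda\|\theta'_0-\theta_0\|\qquad\text{for all }\theta_0\in\mathcal G\text{ and all }\theta'_0. \tag{6}$$
The gradient of $\log\sum_{k\in S}\mathrm{softmax}_k$ is a difference of two probability vectors, so its norm is at most $\sqrt2$. By (4), $\theta\mapsto\log\sum_{k\in S}h_\theta(k\mid x)$ is therefore $(\sqrt{2\Theta_*}+o(1))$-Lipschitz on $\mathcal B$. For $\|\Delta_0\|\le R$, the claim now follows from Lemmas B.3 and B.4.

We may take $\Lambda\ge\sqrt{2\Theta_*}$. Then $\Lambda\ge\gamma$, since $\gamma^2\le2\Sigma(x_1,x_1)\le2\Theta_*$. Item 2 and Lemma B.3 with $r=R/5$ give
$$-\log q(\theta_0)\le2T+\log K+\tfrac45\Lambda R\le\Lambda R. \tag{7}$$
So for $\|\Delta_0\|>R$ the right side of (6) is nonnegative, and (6) holds because $q\le1$.

Define $\psi(\theta'_0)=\inf_{\theta_0\in\mathcal G}\{\log q(\theta_0)+\Lambda\|\theta'_0-\theta_0\|\}$. This function is $\Lambda$-Lipschitz. By (6) it dominates $\log q$, with equality on $\mathcal G$. By Cauchy–Schwarz and (F2), $\mathbb E[e^\psi;\mathcal G^c]=o(\mathbb Ee^\psi)$. Hence $\mathbb Ee^\psi=(1+o(1))\bar q$, and (F2) gives the moment bound. ∎

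With $r=2$ we get $\mathrm{Var}\,q\le(e^{2\Theta_*}-1+o(1))\bar q^2$. Apply this to $S=\{k\}$ and to its complement. This proves the first claim of Theorem 3.1. The second follows because $\min\{h(k\mid x),1-h(k\mid x)\}^2\le\mathrm{Bias}^2(k)$. ∎

## C Proofs for Section 4

From now on the data and $x$ are fixed, and constants may depend on them. Shrink $\mathcal G$ so that, on it, the Gram matrices of the initial features and Jacobians converge uniformly. Its probability is still $1-o(1)$. By (4), $Q_s=M(\theta_s)M(\theta_s)^\top$ then converges, uniformly over $\mathcal G$ and $s\le t$, to
$$Q_{(ik),(jl)}=\Theta(x_i,x_j)\,\langle e_{y_i}-e_k,e_{y_j}-e_l\rangle .$$
This matrix is positive definite, because $\Theta(X,X)\succeq\Sigma(X,X)\succ0$.

### C.1 Training preserves the directions that it does not constrain

Let $P_s=I-M(\theta_s)^\top Q_s^{-1}M(\theta_s)$ be the orthogonal projection onto $\ker M(\theta_s)$.

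**Lemma C.1.** *If $\theta_0\in\mathcal G$ and $\|\Delta_0\|\le R$, then $\|P_t\Delta_t-P_0\Delta_0\|\le C\kappa R\,\|\Delta_0\|$.*

*Proof.* By Lemma B.1 and (4), $P_s$ is Lipschitz in $s$, with $\|\dot P\|\le C\kappa G$. Since $PM^\top=0$,
$$\tfrac d{ds}(P\Delta)=\dot P\Delta+P(M'-M)^\top p' .$$
The right side has norm at most $C\kappa(G+G')\|\Delta\|$. Integrate, using Lemmas B.3 and B.4. ∎

### C.2 Proof of Theorem 4.2

Let $q$ be whichever of $h_{\theta_t}(k\mid x)$ and $1-h_{\theta_t}(k\mid x)$ has mean $\bar q\le1/2$.

At initialization, take the component of $a^L(x)$ orthogonal to $a^L(x_1),\dots,a^L(x_n)$, and let $\hat a$ be its direction. If that component vanishes, let $\hat a$ be a fixed unit vector. Let $D$ be the unit shift $\pm e_k\hat a^\top$ of the last layer, with the minus sign if $q=h_{\theta_t}(k\mid x)$ and the plus sign otherwise. Put $q'=q(\theta_0+D)$.

On $\mathcal G$ we have $M(\theta_0)D=0$ and $\langle\hat a,a^L(x)\rangle=\sigma+o(1)$. Lemma C.1 gives $P_t\Delta_t=D+o(1)$, and Lemma B.4 gives $\|\Delta_t\|\le1+o(1)$. By Pythagoras, $\Delta_t=D+o(1)$. By (4), the trained logits at $x$ therefore change by $\pm\sigma e_k+o(1)$, and the log-odds of $q$ fall by $\sigma'=\sigma+o(1)$. Thus, on $\mathcal G$,
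$$q-q'=\frac{q(1-q)(1-e^{-\sigma'})}{1-q+qe^{-\sigma'}}\ge(1-e^{-\sigma'})\,q(1-q).$$
Off $\mathcal G$, use $q\le e^\psi$, $q'\le e^{\psi+\Lambda}$ and Lemma B.6. We obtain
$$\mathbb E(q-q')\ge(1-e^{-\sigma})\big(\bar q(1-\bar q)-\mathrm{Var}\,q\big)-o(\bar q).$$

For an upper bound we use the argument of Chapman and Robbins (1951). The shift $D$ is a function of the hidden weights and acts only on the last layer. Hence $\mathbb Eq'=\mathbb E[q\,e^{\langle\theta_0,D\rangle-1/2}]$. The exponential factor has mean $1$ and variance $e-1$, so
$$\mathbb E(q-q')\le\sqrt{(e-1)\mathrm{Var}\,q}.$$
Since $\mathrm{Var}\,q\le\frac12\sqrt{\mathrm{Var}\,q}$, the two bounds give
$$\big(\sqrt{e-1}+\tfrac12\big)\sqrt{\mathrm{Var}\,q}\ \ge\ \big(1-e^{-\sigma}-o(1)\big)\,\bar q(1-\bar q).$$
As $\sqrt{e-1}+\frac12<2$, the first claim follows.

For every $k$ we have $h(k\mid x)^2(1-h(k\mid x))^2\ge h(y\mid x)^2\,\mathrm{Bias}^2(k)$. Summing over $k$ and using Theorem 3.1 gives (1). ∎

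### C.3 Proof of Proposition 4.3

Let $\eta\to0$ and $\zeta\to0$ at arbitrary rates. The initial loss is tight, so $\mathcal G'=\mathcal G\cap\{\mathcal L(\theta_0)\le\zeta^{-1/2}\}$ has probability $1-o(1)$.

Fix $\theta_0\in\mathcal G'$, and let $\vartheta_j$ be the SGD iterates from any starting point within $R$ of $\theta_0$. Let $\mathcal L_j$ and $G_j$ be defined with the weights $\omega^{(j)}$ of the $j$-th batch. We compare $\vartheta_j$ with the gradient flow $\theta_{j\zeta}$.

**Confinement.** The discrete form of (5), with $r=R$, is
$$\|\vartheta_{j+1}-U\|^2\le\|\vartheta_j-U\|^2+2\zeta\big(Ke^{-T}-\mathcal L_j(\vartheta_j)\big)+C\zeta^2G_j(\vartheta_j)^2 .$$
Since $G_j^2\le\mathcal L_j$, the last term is absorbed. As in Lemma B.3, every batch sequence then satisfies $\vartheta_j\in\mathcal B$ and $\zeta\sum_jG_j(\vartheta_j)\le CR$.

Along the flow we have $G_j\le CG$, $|\dot G|\le CG$ and $\|\frac d{ds}\nabla\mathcal L\|\le CG^2$. Put $\nu_j=\zeta^2G(\theta_{j\zeta})^2$. Comparing sums with integrals and using (4),
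$$\zeta\sum_jG_j(\theta_{j\zeta})\le CR,\qquad \sum_j\nu_j\le C\zeta\int_0^t\|\nabla\mathcal L\|^2\le C\zeta\mathcal L(\theta_0)\le C\sqrt\zeta .$$

**Distance from the flow.** The differences $\Delta_j=\vartheta_j-\theta_{j\zeta}$ satisfy
$$\Delta_{j+1}=\Delta_j-\zeta d_j+N_j+O(\nu_j),$$
where $d_j=\nabla\mathcal L_j(\vartheta_j)-\nabla\mathcal L_j(\theta_{j\zeta})$ and $N_j=\zeta(\nabla\mathcal L-\nabla\mathcal L_j)(\theta_{j\zeta})$. The noise $N_j$ has conditional mean zero and norm at most $C\sqrt{\nu_j}$. Put
$$S_j=\sum_i\omega_i^{(j)}\sum_{k\ne y_i}\big(h_{\vartheta_j}(k\mid x_i)-h_{\theta_{j\zeta}}(k\mid x_i)\big)^2,\qquad \hat G_j=G_j(\vartheta_j)+G_j(\theta_{j\zeta}).$$
The function $\log(1+\sum_ke^{-u_k})$ is convex with a 1-Lipschitz gradient, so its gradient is cocoercive. Together with (3) and Lemma B.1, this gives
$$\langle d_j,\Delta_j\rangle\ge S_j-C\kappa\hat G_j\|\Delta_j\|^2,\qquad \|d_j\|^2\le CS_j+C\kappa^2\hat G_j^2\|\Delta_j\|^2 .$$
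Therefore
$$\|\Delta_{j+1}\|^2\le(1+C\zeta\kappa\hat G_j)\|\Delta_j\|^2+2\langle\Delta_j,N_j\rangle+C\nu_j(1+\|\Delta_j\|).$$

Let $r\ge2\|\Delta_0\|+C\zeta^{1/4}$, and stop when $\|\Delta_j\|$ first exceeds $r$. Since $\zeta\kappa\sum_j\hat G_j=o(1)$, the martingale $2\sum_j\langle\Delta_j,N_j\rangle$ must then be at least $r^2/2$. Its increments up to that time are at most $Cr\sqrt{\nu_j}$ in absolute value. By Azuma's inequality, $D=\max_j\|\Delta_j\|$ satisfies
$$\mathbb P(D>r)\le\exp\big(-r^2/(C\sqrt\zeta)\big). \tag{8}$$

**Moments.** Let $q$ be $h_{\theta_t}(k\mid x)$ or its complement, and let $\tilde q$ be its SGD counterpart. For an initialization in $\mathcal G'$, (8) with $\Delta_0=0$ shows that $\tilde q/q\to1$ in probability. Hence $(\tilde q-q)/\bar q\to0$ in probability.

For an arbitrary initialization $\theta'_0$, compare with a nearest point $\theta_0\in\mathcal G'$, at distance $d'$. If $d'\le R$, then $\log\tilde q\le\psi(\theta'_0)+\Lambda d'+\Lambda D$. If $d'>R$, then (7) gives $\log\tilde q\le0\le\psi(\theta'_0)+2\Lambda d'$. By (F1), (8), Lemma B.6 and Hölder's inequality, $\|\tilde q\|_{L^4}\le C\bar q$. So $(\tilde q-q)/\bar q$ is bounded in $L^4$, and it tends to zero in $L^2$. ∎

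### C.4 Proof of Corollary 4.4

There are finitely many bootstrap samples $B$, each of probability at least $n^{-n}$. After repeated points are merged, each satisfies Assumption 4.1. Let $q$ be a class probability or its complement, and let $q_B=\mathbb E[q\mid B]$. Applying our results conditionally on $B$ gives
$$\mathbb Eq^2\le C\,\mathbb Eq_B^2\le Cn^n\bar q^2$$
and
$$\bar q(1-\bar q)=\mathbb E\,q_B(1-q_B)+\mathrm{Var}\,q_B\le C\,\mathbb E\sqrt{\mathrm{Var}(q\mid B)}+\mathrm{Var}\,q\le C\sqrt{\mathrm{Var}\,q}.$$
Sum over classes as in Section C.2. ∎

## D Proof of Theorem 5.2

**Step 1: the training margins become deterministic.** For $k\ne y_i$ let $\alpha_{ik}=-(\Theta(X,X)^{-1}Y\Pi)_{ik}>0$. The rows of that matrix sum to zero, so its $i$-th row is $\sum_k\alpha_{ik}(e_{y_i}-e_k)$. It follows that $Q\alpha=\mathbf 1$.

Put $\tau=\log(1+s)$ and
$$w_{ik}=u_{ik}-\tau+\log(\alpha_{ik}/\omega_i),\qquad r_{ik}=\alpha_{ik}(e^{-w_{ik}}-1).$$
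Then $(1+s)p_{ik}=(r_{ik}+\alpha_{ik})\,h_{\theta_s}(y_i\mid x_i)$.

Fix $B,\epsilon>0$ and work on $\mathcal G\cap\{\|u(\theta_0)\|\le B\}$. We have $\dot{\mathcal L}\le-(\gamma G/4)^2$ and $G\ge(\min_i\omega_i)(1-e^{-\mathcal L})$. So there is a time $s_0$, independent of $m$, after which $h_{\theta_s}(y_i\mid x_i)\ge1-\epsilon$ for all $i$. Since $\dot u=Q_sp$ and $Q_s\to Q$, for $s\ge s_0$ we get
$$\frac{dw}{d\tau}=Qr+O\big(\epsilon(1+\|r\|)\big).$$
The function $H(w)=\sum\alpha_{ik}(e^{-w_{ik}}+w_{ik}-1)$ has gradient $-r$. For small $\epsilon$ it therefore satisfies
$$\frac{dH}{d\tau}\le-\tfrac12\lambda_{\min}(Q)\|r\|^2+C\epsilon^2 .$$

Given $\delta>0$, the norm $\|r\|$ is bounded away from zero on $\{H\ge\delta\}$. For small enough $\epsilon$, $H$ thus decreases at a fixed positive rate on that set. Its value at $s_0$ is bounded, because $\|\dot u\|\le C$. Hence $H\le\delta$ at time $t$, once $t$ is large. As $u(\theta_0)$ is tight, we conclude that $w(t)\to0$ in probability.

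The margins at $x_i$ determine the centered logits there. So for fixed vectors $c_i$,
$$\Pi f_{\theta_t}(x_i)=(\log t)\,\Pi e_{y_i}+c_i+o_P(1). \tag{9}$$
Moreover, $\frac d{ds}\langle\alpha,u\rangle=\langle Q_s\alpha,p\rangle\ge G/2$ on $\mathcal G$. Hence $\int_0^tG=O_P(\log t)$.

**Step 2: the initial noise survives at $x$.** Let
$$g(\theta)=\Pi\Big(f_\theta(x)-\sum_i\chi_if_\theta(x_i)\Big).$$
By (F3), (4) and the definition of $\chi$, for $\theta_0\in\mathcal G$ we have $\nabla g(\theta)M(\theta')^\top=o(1)$ uniformly over $\theta,\theta'\in\mathcal B$. In particular, $\nabla g(\theta_0)(I-P_s)=o(1)$. For $\|\Delta_0\|\le R$, Lemmas B.4 and C.1 now give
$$g(\theta'_t)-g(\theta_t)\approx\nabla g(\theta_0)P_t\Delta_t\approx\nabla g(\theta_0)P_0\Delta_0\approx g(\theta'_0)-g(\theta_0),$$
where each $\approx$ denotes an error of at most $o(1)\|\Delta_0\|$. Thus $\Xi(\theta_0)=g(\theta_t)-g(\theta_0)$ satisfies
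$$\|\Xi(\theta'_0)-\Xi(\theta_0)\|\le o(1)\|\Delta_0\| .$$

Fix a coordinate of $\Xi$ and a median of it. The parts of $\mathcal G$ where this coordinate is at most, and at least, the median each have probability at least $1/4$. By (F1), the distances of a random initialization from these two sets are tight. Since $R\to\infty$, the coordinate differs from its median by $o_P(1)$. So $\Xi=\mu'+o_P(1)$ with $\mu'$ deterministic. Also $\|\Xi\|\le o(1)\int_0^tG$ on $\mathcal G$, so $\mu'=o(\log t)$.

Together with (9), this gives
$$\Pi f_{\theta_t}(x)=\mu+g(\theta_0)+o_P(1),\qquad \mu=(\Pi F+o(1))\log t .$$
Given the hidden weights, the initial logits are Gaussian and independent across classes, with covariance tending to $\Sigma$. Hence $g(\theta_0)\Rightarrow\Pi Z$.

**Step 3: the moments converge.** Suppose $\Gamma>0$. Then $h_{\theta_t}(y\mid x)\to1$ in probability. So, jointly over $k\ne y$,
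$$N_k=e^{\mu_y-\mu_k}\,h_{\theta_t}(k\mid x)\ \Rightarrow\ e^{Z_k-Z_y}.$$
Lemma B.6 gives $\|N_k\|_{L^4}\le C\,\mathbb EN_k$. By the Paley–Zygmund inequality, $N_k\ge\mathbb EN_k/2$ with probability bounded away from zero. Tightness then forces $\mathbb EN_k=O(1)$. So $N_k$ is bounded in $L^4$, and
$$\mathbb EN_k\to e^v,\qquad \mathbb EN_k^2\to e^{4v},\qquad \mathbb EN_kN_j\to e^{3v}\quad(j\ne k).$$

Put $S_1=\sum_{k\ne y}h(k\mid x)$ and $S_2=\sum_{k\ne y}h(k\mid x)^2$. Then $\mathrm{Bias}^2=S_1^2+S_2=t^{-2\Gamma+o(1)}$. The variance of the coordinate $y$ is the variance of the sum of the other coordinates. Hence
$$\mathrm{Vari}=2(e^{2v}-1)S_2+(e^v-1)(S_1^2-S_2)+o(S_1^2).$$
This is (2). If the second largest coordinate of $F$ is unique, one term dominates $S_1$, and $\rho\to1$. ∎

## E Proof of Theorem 6.1

Let $W^1_\parallel$ be the restriction of $W^1$ to the span of the training inputs. The rest of $W^1$ never changes and has no effect on training. Let $\mathcal F$ be the $\sigma$-algebra generated by the initial values of $W^1_\parallel,W^2,\dots,W^{L+1}$.

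If $\phi$ has a kink, gradient flow means any locally absolutely continuous solution in which backpropagation uses values of $\phi'(0)$ between the one-sided derivatives. We assume that the trajectory of $(W^1_\parallel,W^2,\dots,W^{L+1})$ is selected $\mathcal F$-measurably. The chain rule holds at almost every time, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

Below, $c$ denotes positive constants that do not depend on $m$ or $t$.

**Step 1: the margins outgrow the outer layers.** Put
$$\varrho=-\log(e^{\mathcal L}-1),\qquad N=\|W^1_\parallel\|_F^2+\|W^{L+1}\|_F^2 .$$
Then $\dot\varrho=(1+e^\varrho)\|\dot\theta\|^2$ and $G\ge(\min_i\omega_i)/(1+e^\varrho)$.

Items 1, 2 and 4 in the definition of $\mathcal E$ hold with probability $1-o(1)$, since their proofs use only that $\phi$ is Lipschitz. The same is true of the Lipschitz bound on $a^L$. We work on this event, where $|\varrho_0|\le C\log m$.

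Within distance $c\sqrt m$ of $\theta_0$ we have $MV\ge\gamma/4$, and hence $\|\dot\theta\|\ge\gamma G/4$. So in that ball,
$$\dot\varrho\ge c\|\dot\theta\|,\qquad (1+e^\varrho)\dot\varrho\ge c. \tag{10}$$
It follows that $\varrho$ reaches a level $c\sqrt m$ at some time $s_0$ before the path leaves the ball. At that time $N\le Cm$.

After $s_0$ the loss is $o(1)$. Thus $\min u_{ik}\ge\varrho-C$ and $(1+e^\varrho)G=1-o(1)$, which gives $(1+e^\varrho)\langle p,u\rangle\ge3\varrho/4$. The margins are homogeneous of degree one in each layer, so $\dot N=4\langle p,u\rangle$. Also $\dot N^2\le4N\|\dot\theta\|^2$. Therefore
$$\dot\varrho\ \ge\ (1+e^\varrho)\frac{\dot N^2}{4N}\ \ge\ \frac{3\varrho}{4}\,\frac{\dot N}N\ \ge\ \frac{9\varrho^2}{4N(1+e^\varrho)} .$$
Integrating $\dot\varrho/\varrho\ge\frac34\dot N/N$ gives $N\le Cm(\varrho/\sqrt m)^{4/3}$. Hence $\varrho^2/N\ge c$, and the second inequality in (10) holds at all times. So $\varrho_t\ge\log t-C\gg\sqrt m$. We conclude that at time $t$, with probability $1-o(1)$,
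$$\min u_{ik}\ge\varrho-C\to\infty,\qquad \sqrt{N+m}=o(\varrho). \tag{11}$$

**Step 2: proof of (a).** Let $\tau>0$ be the distance of $x$ from the span. Given $\mathcal F$, the vector $z^1(x)$ has law $\mathcal N(z,\tau^2I_m)$ with $\|z\|\le\sqrt N$.

On the $\mathcal F$-measurable event (11), multiply this vector by $1+\epsilon$, where $\epsilon=(\varrho\sqrt{N+m})^{-1/2}$. The Kullback–Leibler divergence of the new conditional law from the old one is at most
$$\epsilon^2\big(m+N/(2\tau^2)\big)=o(1).$$
By homogeneity, this operation multiplies all logits at $x$ by $1+\epsilon$.

Let $q=1-h_{\theta_t}(y\mid x)$, and let $O$ and $O'$ be its log-odds before and after the operation. By Pinsker's inequality, their laws are $o(1)$ apart in total variation. On the other hand, the margin hypothesis gives $O-O'\ge c\,\epsilon\varrho\to\infty$ with probability $1-o(1)$. So for fixed $B$, uniformly in $r$,
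$$\mathbb P(O\le r+B)\le\mathbb P(O'<r)+o(1)\le\mathbb P(O<r)+o(1).$$
Thus $O$ has vanishing probability in every interval of bounded length.

Since $q\to0$ in probability, $\bar q\to0$ and $\mathrm{Bias}^2\le2\bar q^2\to0$. Suppose that $\mathbb Eq^2\le C\bar q^2$ along a subsequence. The Paley–Zygmund and Markov inequalities then give
$$\mathbb P\big(\bar q/2\le q\le8C\bar q\big)\ge\frac1{8C}.$$
This event confines $O$ to an interval of bounded length, which is a contradiction. Hence $\mathrm{Vari}/\mathrm{Bias}^2\ge\mathrm{Var}\,q/(2\bar q^2)\to\infty$.

**Step 3: proof of (b).** Write $x=bx_i+x^\perp$ with $b>0$. Since $\phi$ is homogeneous and Lipschitz,
$$\|f(x)-bf(x_i)\|\le C\|W^2\|_F\,\|W^1x^\perp\|/\sqrt m=O_P(\sqrt N).$$
By (11), this is negligible compared with the smallest training margin.

**Step 4: proof of (c).** Let $e$ be a unit vector orthogonal to the span. For $\tau\in[0,1]$, consider the input $\sqrt{1-\tau^2}\,x_1+\tau e$ with label $y_1$, and define $q$ as in Step 2.

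The mean $\bar q$ is continuous in $\tau$. At $\tau=0$ it tends to zero, by (11). At $\tau=1$ each difference of logits has a symmetric law, so $\bar q\ge1/2$. Given $\delta\in(0,1/2)$, we can therefore choose $\tau$, depending on $m$ and $t$, so that $\bar q=\delta$. The resulting point is correctly classified.

Since the network is linear, $f_{y_1}-f_k=\langle w_k,z^1\rangle$ for an $\mathcal F$-measurable vector $w_k$. Given $\mathcal F$, this difference at our point is Gaussian with mean $\sqrt{1-\tau^2}\,u_{1k}$ and standard deviation $\tau\|w_k\|$. By (11), $u_{1k}\to\infty$ and $\|w_k\|\ge u_{1k}/\sqrt N\to\infty$. So the larger of the mean and the standard deviation diverges, and $|f_{y_1}-f_k|\to\infty$ in probability for every $k\ne y_1$.

It follows that $\mathbb E\,q(1-q)\to0$, so $\mathrm{Var}\,q\to\delta(1-\delta)$. Since $\mathrm{Bias}^2\le2\delta^2$,
$$\liminf\frac{\mathrm{Vari}}{\mathrm{Bias}^2}\ge\frac{1-\delta}{2\delta}.$$
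As $\delta$ is arbitrary, the supremum in (c) tends to infinity. ∎
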